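# A short proof of the K-LMS-NET loss bound for Gaussian kernels of varying widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster's K-LMS-NET algorithm runs one kernel LMS unit for each value of a kernel parameter and merges their predictions by exponential weights. For Gaussian kernels, patterns in a cube and bounded outcomes, Herbster bounded the square loss of the tuned algorithm relative to a predictor whose width is chosen in hindsight. The predictor must respect the norm and loss budgets used in the tuning, and its parameter must lie a specified distance below the top of the parameter range.

We give a shorter, self-contained proof of this bound with the same constants. To move a predictor to a narrower kernel, we multiply it by a single wide Gaussian. This costs nothing in norm, and a scalar identity bounds the cost in loss. The argument also allows the norm of the predictor to replace the "surfeit" in the original bound.

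## 1 Introduction

This note rests on one lemma (Lemma 1), from which we derive the main theorem of Herbster's note [3, Theorem 2]. The difficulty in that theorem is that a single kernel parameter has measure zero. A good predictor $h$ at parameter $\alpha$ must therefore be turned into a good predictor at every parameter $\alpha+\tau$ in some interval. We use

$$\mathbf x\longmapsto k_\tau(\mathbf z,\mathbf x)\,h(\mathbf x),$$

where $\mathbf z$ is the centre of the domain. Since $k_{\alpha+\tau}=k_\alpha k_\tau$, this function is represented by the tensor product of $h$ with a unit vector, and that tensor has exactly the norm of $h$.

The only earlier proof we know is the one in [3], whose results were incorporated into [4]. It keeps the coefficients of a kernel expansion of $h$ and changes the width of each term. To control cancellation, it splits the expansion by sign, estimates the two parts, and bounds the perturbations of both the loss and the norm. It then passes to an infimum over decompositions, called the surfeit. Our proof needs no expansion, no splitting, no estimate for a change of norm and no infimum. The lemma in [3] also assumes that the norm of $h$ and the bound on the outcomes are at least $1$. The theorem there does not repeat these assumptions, so we prove it without them.

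Our tools are classical. The tensor description of a product of kernels is due to Aronszajn [1]. Staib and Jegelka [7, Theorem 4.1] use the related product inequality for Gaussian spaces of equal width to obtain generalization bounds. Steinwart, Hush and Scovel [8] compare different widths by inclusion, at the price of a factor $(1+\tau/\alpha)^{n/4}$ in norm, which is unbounded as $\alpha\to0$. What we add is the choice of comparator above and its use in the loss bound. We also prove the two standard online bounds that are needed, so no result of [3] or [4] is assumed.

### 1.1 Preliminaries and notation

Patterns lie in the cube $\mathcal X=[a,b]^n$, where $a<b$. Let $\mathbf z$ be its centre and put $\rho^2=n(b-a)^2/4$, so that $\|\mathbf x-\mathbf z\|^2\le\rho^2$ on $\mathcal X$. Outcomes lie in $[r_1,r_2]$, where $r_1<r_2$. We write

$$r=r_2-r_1,\qquad R=\max(|r_1|,|r_2|),$$

and note that $r\le2R$.

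Fix $s_0>0$. For $\alpha\in[0,1]$ let

$$k_\alpha(\mathbf x,\mathbf x')=\exp\left(-s_0\alpha\|\mathbf x-\mathbf x'\|^2\right).$$

The span of the functions $k_\alpha(\mathbf x,\cdot)$ is denoted by $\mathcal H_\alpha$. Its completion $\overline{\mathcal H}_\alpha$ is the reproducing kernel Hilbert space of $k_\alpha$, with norm $\|\cdot\|_\alpha$. Each $k_\alpha(\mathbf x,\cdot)$ is a unit vector and $h(\mathbf x)=\langle h,k_\alpha(\mathbf x,\cdot)\rangle_\alpha$, so $|h(\mathbf x)|\le\|h\|_\alpha$. Tensor products carry the usual inner product, $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$.

Throughout, $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)$ is an arbitrary sequence in $\mathcal X\times[r_1,r_2]$, with $\ell\ge1$. On trial $t$ the learner sees $\mathbf x_t$, predicts $\hat y_t$, and is then told $y_t$. The total losses of the learner and of a function $f$ are

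$$L_{\rm net}=\sum_{t=1}^\ell(y_t-\hat y_t)^2,\qquad L(f)=\sum_{t=1}^\ell\bigl(y_t-f(\mathbf x_t)\bigr)^2.$$

## 2 Competing with a Gaussian predictor of unknown width using K-LMS-NET

We first recall the algorithm of [3, 4].

> **Algorithm 1 (K-LMS-NET).** Fix a learning rate $\eta\in(0,1)$ and let $\Phi(p)=\max(r_1,\min(r_2,p))$. For every unit $\beta\in[0,1]$, start with $\Lambda_0(\beta)=0$ and $w_1(\beta)=1$. On trial $t$:
>
> *Predict.* Given $\mathbf x_t$, set
> $$p_t(\beta)=\eta\sum_{j<t}\bigl(y_j-p_j(\beta)\bigr)k_\beta(\mathbf x_j,\mathbf x_t),\qquad \hat y_t=\frac{\int_0^1w_t(\beta)\,\Phi(p_t(\beta))\,d\beta}{\int_0^1w_t(\beta)\,d\beta}.$$
>
> *Update.* Given $y_t$, set
> $$\Lambda_t(\beta)=\Lambda_{t-1}(\beta)+\bigl(y_t-p_t(\beta)\bigr)^2,\qquad w_{t+1}(\beta)=\max\left(e^{-t/2},\,e^{-\Lambda_t(\beta)/(2r^2)}\right).$$

The next theorem gives one bound for each layer. Part (a) is the LMS analysis of Cesa-Bianchi, Long and Warmuth [2]. Part (b) is the exponential weights argument [5, 6, 9], with the clipping of [4]. Together they take the place of the general bound that [3] quotes without proof.

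**Theorem 1.**

(a) *Let $\phi$ map $\mathcal X$ into a real inner product space $V$, with $\langle\phi(\mathbf x),\phi(\mathbf x')\rangle=k_\beta(\mathbf x,\mathbf x')$. If $u\in V$ and $f=\langle u,\phi(\cdot)\rangle$, then*

$$\Lambda_\ell(\beta)\le\frac{L(f)}{1-\eta}+\frac{\|u\|^2}{\eta}.$$

(b) *If $\Lambda_\ell\le B$ on a subinterval of $[0,1]$ of length $\delta>0$, then*

$$L_{\rm net}\le B+2r^2\ln\frac1\delta.$$

*Proof.* (a) Put $e_t=y_t-p_t(\beta)$, $d_t=y_t-f(\mathbf x_t)$ and $v_t=\eta\sum_{j<t}e_j\phi(\mathbf x_j)$. Then $\langle u-v_t,\phi(\mathbf x_t)\rangle=e_t-d_t$ and $\|\phi(\mathbf x_t)\|=1$. Hence

$$\frac{\|u-v_t\|^2-\|u-v_{t+1}\|^2}{\eta}=(2-\eta)e_t^2-2e_td_t\ge e_t^2-\frac{d_t^2}{1-\eta},$$

because $2e_td_t\le(1-\eta)e_t^2+d_t^2/(1-\eta)$. Sum over $t$ and use $v_1=0$.

(b) The clipped loss $q_t(\beta)=(y_t-\Phi(p_t(\beta)))^2$ is at most $r^2$ and at most $(y_t-p_t(\beta))^2$. Applying these bounds to the two entries of the maximum gives $w_{t+1}\le w_te^{-q_t/(2r^2)}$.

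Let $W_t=\int_0^1w_t(\beta)\,d\beta$. The function $p\mapsto e^{-(y_t-p)^2/(2r^2)}$ is concave where $|y_t-p|\le r$, and so on $[r_1,r_2]$. Jensen's inequality therefore gives $W_{t+1}\le W_te^{-(y_t-\hat y_t)^2/(2r^2)}$. Since $W_1=1$,

$$\delta e^{-B/(2r^2)}\le W_{\ell+1}\le e^{-L_{\rm net}/(2r^2)}.$$

Take logarithms. ∎

We need the following definition only to identify the statement of [3] as a case of Theorem 2.

**Definition 1** ([3]). The *surfeit* $\mathcal S(h)\ge0$ of $h\in\mathcal H_\alpha$ is given by

$$\mathcal S^2(h)=\inf\left(\|h^+\|_\alpha^2+\|h^-\|_\alpha^2\right).$$

Here $h=h^++h^-$, and $h^+$ and $h^-$ range over finite combinations of kernel functions with positive and negative coefficients respectively.

As $k_\alpha\ge0$, we always have $\langle h^+,h^-\rangle_\alpha\le0$. Thus $\mathcal S(h)\ge\|h\|_\alpha$.

The lemma below carries a predictor from $\alpha$ to $\alpha+\tau$.

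**Lemma 1.** *Let $\alpha,\tau\ge0$ with $\alpha+\tau\le1$. Let $h\in\overline{\mathcal H}_\alpha$ and $g=k_\tau(\mathbf z,\cdot)$. Then*

$$\Lambda_\ell(\alpha+\tau)\le\frac{L(gh)}{1-\eta}+\frac{\|h\|_\alpha^2}{\eta},\tag{1}$$

$$L(gh)\le L(h)+\tau s_0\rho^2\ell\,\min\left(2R\|h\|_\alpha,\;R^2\right).\tag{2}$$

*Proof.* In $\overline{\mathcal H}_\alpha\otimes\overline{\mathcal H}_\tau$ take

$$\phi(\mathbf x)=k_\alpha(\mathbf x,\cdot)\otimes k_\tau(\mathbf x,\cdot),\qquad u=h\otimes g.$$

The map $\phi$ has kernel $k_\alpha k_\tau=k_{\alpha+\tau}$. Also $\langle u,\phi(\mathbf x)\rangle=h(\mathbf x)g(\mathbf x)$ and $\|u\|=\|h\|_\alpha$. So (1) follows from Theorem 1(a).

At each example $(\mathbf x,y)$, with $g$ and $h$ evaluated at $\mathbf x$, we have $0\le1-g\le\min(1,\tau s_0\rho^2)$ and

$$(y-gh)^2-(y-h)^2=(1-g)\bigl(2yh-(1+g)h^2\bigr).$$

The last factor is at most $2yh-h^2\le\min(2|yh|,y^2)$. Summing over the examples gives (2). ∎

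**Theorem 2.** *Let $c\in(0,1]$, $\hat L>0$ and $\hat H\ge1$, and run K-LMS-NET with*

$$\eta=\frac1{1+\sqrt{\hat L}/\hat H}.$$

*Let $h\in\overline{\mathcal H}_\alpha$ satisfy $\|h\|_\alpha\le\hat H$ and $L(h)+c\le\hat L$. Let $S$ be any positive number with $S\ge\|h\|_\alpha$, and suppose that*

$$0\le\alpha\le1-\Delta,\qquad\text{where}\quad\Delta=\frac{c}{5s_0\ell Rn(b-a)^2S^2}.\tag{3}$$

*Then*

$$L_{\rm net}\le L(h)+2\sqrt{\hat L}\,\hat H+\hat H^2+c+2r^2\ln\frac1\Delta,\tag{4}$$

*in which*

$$\ln\frac1\Delta=\ln\ell+2\ln S+\ln s_0+\ln n+2\ln(b-a)+\ln R+\ln\frac1c+\ln5.$$

Theorem 2 of [3] is the case $h\in\mathcal H_\alpha$ and $S=\mathcal S(h)$, where $h\ne0$ so that its bound is defined. That statement also requires $s_0\ge1$, $\hat H\ge1+c$ and $\|h\|_\alpha^2+c\le\hat H^2$, which imply our conditions on $s_0$, $\hat H$ and $\|h\|_\alpha$.

*Proof.* Put

$$B=\frac{L(h)+c}{1-\eta}+\frac{\hat H^2}{\eta}.$$

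We have $1/(1-\eta)=1+\hat H/\sqrt{\hat L}$ and $L(h)+c\le\hat L$, so

$$B\le L(h)+c+2\sqrt{\hat L}\,\hat H+\hat H^2.$$

It thus suffices to prove $L_{\rm net}\le B+2r^2\ln(1/\Delta)$. Note that $\Delta s_0\rho^2\ell=c/(20RS^2)$.

*Case $S\ge1/10$.* For $0\le\tau\le\Delta$, inequality (2) gives

$$L(gh)\le L(h)+\frac{c}{10S}\le L(h)+c.$$

By (1), $\Lambda_\ell\le B$ on $[\alpha,\alpha+\Delta]$, and Theorem 1(b) gives the claim. This case already contains every predictor to which the lemma of [3] applies.

*Case $S<1/10$.* We use a possibly shorter interval and pay for it from the unused norm budget. Let $\theta=\min(1,3R)$ and $0\le\tau\le\theta\Delta$. Since $(1-g)^2\le1-g\le\tau s_0\rho^2$,

$$\sum_{t=1}^\ell\bigl(h(\mathbf x_t)-g(\mathbf x_t)h(\mathbf x_t)\bigr)^2\le\tau s_0\rho^2\ell S^2\le\frac{\theta c}{20R}\le\frac{3c}{20}\le\frac{4c}{25}.$$

The triangle inequality in $\mathbb R^\ell$, together with $c\le1$, gives

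$$L(gh)\le\left(\sqrt{L(h)}+\tfrac25\sqrt c\right)^2\le L(h)+c+\tfrac45\sqrt{\hat L}.$$

Insert this in (1). Using $\sqrt{\hat L}/(1-\eta)=\hat H/\eta$, $\|h\|_\alpha^2\le1/100$ and $\hat H\ge1$, we get

$$\Lambda_\ell(\alpha+\tau)\le B-\frac{\hat H^2-\frac45\hat H-\frac1{100}}{\eta}\le B-0.19.$$

Theorem 1(b), applied to $[\alpha,\alpha+\theta\Delta]$, now yields

$$L_{\rm net}\le B+2r^2\ln\frac1\Delta+\left(2r^2\ln\frac1\theta-0.19\right).$$

The term in parentheses is negative. This is clear if $\theta=1$. Otherwise $r\le2R=2\theta/3$, and so

$$2r^2\ln\frac1\theta\le\theta^2\ln\frac1\theta\le\frac1{2e}<0.19.\qquad∎$$

The second entry of the minimum in (2) gives a variant in which the size of the predictor does not enter the logarithmic term.

**Corollary 1.** *Keep the hypotheses of Theorem 2, except for (3) and the choice of $S$. Then (4) holds with $\Delta$ replaced by any $\delta$ satisfying*

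$$0<\delta\le\min\left(1-\alpha,\ \frac{4c}{s_0\ell R^2n(b-a)^2}\right).$$

*Proof.* For $0\le\tau\le\delta$, inequality (2) gives $L(gh)\le L(h)+c$. Hence $\Lambda_\ell\le B$ on $[\alpha,\alpha+\delta]$ by (1), with $B$ as above. Apply Theorem 1(b). ∎

## References

1. N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society* 68 (1950), 337–404.
2. N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7 (1996), 604–619.
3. M. Herbster. Relative loss bounds for predicting almost as well as any function in a union of Gaussian reproducing kernel spaces with varying widths. Note, 2004.
4. M. Herbster. Relative loss bounds and polynomial-time predictions for the K-LMS-NET algorithm. In *Algorithmic Learning Theory (ALT)*, 2004.
5. J. Kivinen and M. K. Warmuth. Averaging expert predictions. In *Computational Learning Theory (EuroCOLT)*, 1999.
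6. N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108 (1994), 212–261.
7. M. Staib and S. Jegelka. Distributionally robust optimization and generalization in kernel methods. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1905.10943.
8. I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52 (2006), 4635–4643.
9. V. Vovk. Aggregating strategies. In *Computational Learning Theory (COLT)*, 1990.
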